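# From Replace-One to Leave-One-Out Stability: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable conformal prediction comes in two forms. `RO-StabCP` needs a learner that is insensitive to one *label*, and refits it for every test point. `LOO-StabCP` fits once, but needs insensitivity to one whole *data point*. For stochastic gradient descent and regularized loss minimization, the known bounds for the two requirements are of the same order. We ask whether this is a general law: given an accurate replace-one (RO) stable learner, how small a leave-one-out (LOO) bound can an equally accurate learner have? With noiseless labels, an RO bound $\tau$ can always be exchanged for an LOO bound $\tau/2$. With noisy labels and a convex regression class, keeping a pointwise error $\varepsilon$ up to a constant factor costs an LOO bound of order $\sqrt{\varepsilon\tau\log(e\varepsilon/\tau)}$. One construction achieves this for every convex class and every design, and a lower bound matches it, including the logarithm. For i.i.d. data, we exhibit a problem where the RO correction is $1/n$ but the LOO correction must be at least of order $n^{-3/4}$. The same law governs the conversion of label privacy into full differential privacy.

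## 1 Introduction

*Conformal prediction* turns any learning algorithm into prediction intervals with finite-sample coverage (Vovk et al., 2005). Its full version uses all the data for fitting, but must refit for every candidate response. Algorithmic stability (Bousquet & Elisseeff, 2002) removes this cost: if refitting cannot move the predictions much, one may skip it and widen the interval instead.

Two methods follow this plan. `RO-StabCP` (Ndiaye, 2022) fits on the training data together with the test covariate and a guessed label, so $m$ test points need $m$ fits. `LOO-StabCP` (Lee & Zhang, 2025) leaves the test point out and needs one fit. Its assumption is stronger, since the learner must tolerate a new covariate as well as a new label. Yet the stronger assumption appears to be free. For stochastic gradient descent (SGD), the LOO bound of Lee and Zhang is half their RO bound. For regularized loss minimization (RLM) with a common Lipschitz constant, the two bounds coincide.

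No such relation holds for an arbitrary fixed algorithm. One that ignores the labels has RO bound zero and may depend wildly on the covariates. The meaningful question lets us change the algorithm. *If an RO stable method is accurate, is there an LOO stable method that is about as accurate and about as stable?*

In this paper, we answer this question for pointwise accuracy. Without noise, the ratio $1/2$ seen for SGD is available for every function class, at no loss. With noise, the ratio can be unbounded, and we find the sharp worst-case exchange rate over convex classes. The rate depends only on the RO bound and the error, not on the sample size, the dimension or the class. To our knowledge, neither a general conversion nor a separation between the two notions was previously known.

## 2 Prior Works on Stable Conformal Prediction

Labels lie in $[-1,1]$, and a data set $\mathcal D$ is a finite multiset of labeled points. A prediction method maps $\mathcal D$ to a function $\hat f_{\mathcal D}$ on the covariate space $\mathcal X$. We use absolute residuals as scores, and write $\mathcal Q$ for the usual conformal quantile of the fitted model's training residuals.

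**Replace-one stable conformal.** In this literature, replacing a point changes its label and keeps its covariate.

**Definition 1 (RO Stability).** A method is *$\tau$-RO stable* if, for all $\mathcal D,x,x',y,\tilde y$,
$$|\hat f_{\mathcal D\cup\{(x',y)\}}(x)-\hat f_{\mathcal D\cup\{(x',\tilde y)\}}(x)|\le\tau .$$

For such a method, `RO-StabCP` reports a valid interval of half-width $\mathcal Q+2\tau$.

**Leave-one-out stable conformal.** Here the whole point is added or removed.

**Definition 2 (LOO Stability).** A method is *$\lambda$-LOO stable* if, for all $\mathcal D,x,x',y$,
$$|\hat f_{\mathcal D\cup\{(x',y)\}}(x)-\hat f_{\mathcal D}(x)|\le\lambda .$$

For such a method, `LOO-StabCP` reports $\hat f_{\mathcal D}(x)\pm(\mathcal Q+2\lambda)$, which is valid for exchangeable data (Lee & Zhang, 2025, Theorem 1). A $\lambda$-LOO stable method is $2\lambda$-RO stable. We study the opposite direction.

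The original definitions allow a separate bound for each pair of points, and only concern predictions at covariates in the augmented sample. Our $\tau$ and $\lambda$ play the role of the largest of these bounds. Our lower bounds use Definition 2 only between sample sizes $n$ and $n+1$, at a covariate that occurs in the sample. They therefore apply to the largest bound in the original definition too.

**Stability versus accuracy.** Dagan & Feldman (2020) bound the sample complexity of stable classification. Chakraborty et al. (2026) compare minimax risks under worst-case and average-case stability in four estimation problems, with both notions perturbing whole points. Bagging and other ensembles make any bounded learner stable on average (Soloff et al., 2024; Barber & Samworth, 2026), which is weaker than Definition 2.

The closest comparison of label and whole-point perturbations is in differential privacy. Zhao et al. (2025) show that, in the central model, both give the same minimax rates for Hölder regression with a covariate density bounded below. Our results cover every convex class and every design, and show that this agreement is not universal.

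## 3 Converting RO Stability into LOO Stability

### 3.1 General framework

Fix a nonempty class $\mathcal F$ of functions $f:\mathcal X\to[-\frac12,\frac12]$. For a *design* $\mathbf x=(x_1,\dots,x_n)$ and a *query* $x$, define the risk
$$\mathcal R(\hat f;\mathbf x,x)=\sup\ \big\{\mathbb E\,(\hat f_{\mathcal D}(x)-f(x))^2\big\}^{1/2}.$$
Here $\mathcal D=\{(x_i,Y_i)\}_{i=1}^n$, and the supremum runs over $f\in\mathcal F$ and independent labels $Y_i\in[-1,1]$ with $\mathbb EY_i=f(x_i)$. Write $\mathcal R_0$ for the same quantity with noiseless labels $Y_i=f(x_i)$.

An RO stable method may be tailored to its design at no cost. The difficulty is to find a single LOO stable method that competes with all these tailored methods at once. Without noise, this can be done exactly.

**Theorem 1.** *For every class $\mathcal F$ and every $\tau>0$, there is a $(\tau/2)$-LOO stable method $\hat f$ such that*
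$$\mathcal R_0(\hat f;\mathbf x,x)\le\mathcal R_0(\hat g;\mathbf x,x)$$
*for every $\tau$-RO stable method $\hat g$, every design and every query.*

Thus $\tau$-RO stability and $(\tau/2)$-LOO stability have identical noiseless minimax risks.

For noisy labels, fix a target error $\varepsilon\ge\tau$ and an allowed loss factor $K\ge4$. Put
$$\ell=\log\frac{e\varepsilon}{\tau},\qquad s=\frac{4\varepsilon}{K},\qquad \lambda=\frac\tau2+36\sqrt{\frac{\varepsilon\tau\ell}{K}}. \tag{1}$$
For $w\in\mathbb R^n$, let $a(w)$ be the midpoint and $b(w)$ the half-length of the smallest closed interval containing
$$\Big\{f(x)-\sum_i w_if(x_i):f\in\mathcal F\Big\}.$$
The affine estimate $a(w)+\langle w,Y\rangle$ then has worst-case bias $b(w)$. For $S\subseteq[n]$, let
$$W_S=\{w:\ w_i=0\text{ for }i\notin S,\ \ \|w\|_\infty\le\tau,\ \ \|w\|_2^2\le2\varepsilon^2\}.$$

> **Algorithm 1: LOO stable prediction from an RO stability budget**
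>
> **Input:** Data $\mathcal D=\{(x_i,Y_i)\}_{i=1}^n$, query $x$, class $\mathcal F$, parameters $\tau,\varepsilon,K$.
>
> **Output:** $\hat f_{\mathcal D}(x)=\phi_{[n]}$.
>
> **for** $S\subseteq[n]$, in order of increasing size, **do**
> 1. Compute $w^S=\arg\min_{w\in W_S}\{b(w)+\|w\|_2^2/(2s)\}$.
> 2. Compute $\theta_S=a(w^S)+\langle w^S,Y\rangle$.
> 3. Let $\phi_S$ be the point of $\bigcap_{i\in S}[\phi_{S\setminus i}-\lambda,\ \phi_{S\setminus i}+\lambda]$ nearest to $\theta_S$, with $\phi_\emptyset=\theta_\emptyset$.

Steps 1 and 2 follow the classical theory of affine estimation over convex classes (Donoho, 1994; Juditsky & Nemirovski, 2009). Step 3 is the sensitivity preprocessing recursion of Cummings & Durfee (2020), which can enforce any value of $\lambda$. The new point is that the value in (1) preserves accuracy.

**Theorem 2.** *Suppose: 1) $\mathcal F$ is convex; 2) $0<\tau\le\varepsilon$; and 3) $K\ge4$. Then Algorithm 1 is $\lambda$-LOO stable, with $\lambda$ as in (1). Moreover, its risk is at most $K\varepsilon$ at every design and query for which some $\tau$-RO stable method has risk at most $\varepsilon$.*

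Stability holds on all data sets. Hence, under the usual measurability conventions, `LOO-StabCP` with Algorithm 1 is valid even if $\mathcal F$ is misspecified. The algorithm takes exponential time, and we use it to determine what is statistically possible.

A union bound over deleted points would put $\log n$ in (1). We avoid this because few points carry a large weight at any moment, so the deletions that matter have short descriptions. Table 1 places the result beside the known examples.

| Setting | LOO bound for RO bound $\tau$ | Accuracy |
|---|---|---|
| SGD (Lee & Zhang) | $\tau/2$ | same algorithm |
| RLM, common Lipschitz constant (Lee & Zhang) | $\tau$ | same algorithm |
| Any class, no noise (Theorem 1) | $\tau/2$ | no loss |
| Convex class, noise (Theorems 2 and 4) | $\Theta\big(\sqrt{\varepsilon\tau\log(e\varepsilon/\tau)}\big)$ in the worst case | constant factor |

*Table 1: Exchange rates between the two stability notions.*

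### 3.2 Problems where LOO stability is expensive

A covariate can matter for more than its own label, because it can tell the learner how to read *other* labels. We call such a covariate a *key*. RO stability limits only the weight on the key's own label. LOO stability must also survive replacing the key, and the keys to be replaced can be chosen after seeing the noise.

#### 3.2.1 Example 1: Independent and identically distributed data

In this example, errors are averaged over the random design as well as the labels.

**Theorem 3.** *Fix $K\ge4$, let $n$ be sufficiently large, and put $\varepsilon=1/(80K\sqrt n)$. There are a convex class $\mathcal F$, a point $x_0$ and a family of covariate distributions, each giving $x_0$ probability $1/2$, with the following properties. Consider all i.i.d. samples of size $n$ with covariate distribution in this family and regression function in $\mathcal F$.*

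1. *Some $(1/n)$-RO stable method always has root mean squared error at most $\varepsilon$ at $x_0$.*
2. *Every $\lambda$-LOO stable method that always has root mean squared error at most $K\varepsilon$ at $x_0$ satisfies $\lambda\ge n^{-3/4}/(600K)$.*

The query $x_0$ makes up half of all prediction requests. At comparable accuracy there, the uniform correction of `LOO-StabCP` exceeds that of `RO-StabCP` by a factor of order at least $n^{1/4}$, whichever learner is used. The proof gives accuracy $\varepsilon$ conditionally on most designs. On those designs, Theorem 2 attains the bound in part 2 up to a factor $O(\sqrt{\log n})$.

#### 3.2.2 Example 2: The logarithm is necessary

In Example 1, each key controls the sign of one noisy measurement. Now each key controls $L\asymp\log(\varepsilon/\tau)$ measurements. There are enough keys that, for some of them, all $L$ noise terms point the same way. This gains a further factor $\sqrt L$.

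**Theorem 4.** *For every $K\ge4$ there is $\rho_0(K)$ with the following property. Suppose: 1) $\varepsilon\le1/(10K)$; and 2) $\varepsilon/\tau\ge\rho_0(K)$. Then there are a convex class $\mathcal F$ on a finite set, a query $x_0$, and a family of designs of a common size $n\le1+2(\varepsilon/\tau)^2$, all containing $x_0$, such that:*

1. *Some $\tau$-RO stable method has risk at most $\varepsilon$ at $x_0$ on all these designs.*
2. *Every $\lambda$-LOO stable method with risk at most $K\varepsilon$ at $x_0$ on all these designs satisfies*
$$\lambda\ge\frac1{60}\sqrt{\frac{\varepsilon\tau}{K}\log\frac{e\varepsilon}{\tau}} .$$

For large $\varepsilon/\tau$, Theorems 2 and 4 agree up to an absolute constant, including their dependence on $K$.

## 4 Application: Label Privacy and Full Privacy

A randomized prediction at a query is *$\gamma$-label private* if changing one label changes the probability of any event by a factor of at most $e^\gamma$ (Ghazi et al., 2021). It is *$\gamma$-private* if the same holds for adding or deleting one point (Dwork et al., 2006). The risk now also averages over the predictor's randomness.

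**Theorem 5.** *Suppose: 1) $\mathcal F$ is convex; 2) $0<\gamma\le1$; and 3) $\varepsilon>0$. Then there is a $19\sqrt{\gamma\log(e/\gamma)}$-private predictor with risk at most $5\varepsilon$ at every design and query for which some $\gamma$-label private predictor has risk at most $\varepsilon$. For $\varepsilon\le1/50$ and sufficiently small $\gamma$, this statement fails for some convex class if $19$ is replaced by a small enough absolute constant.*

So the covariates can be protected with no extra samples and a constant loss in accuracy. The worst-case price is a privacy parameter of order $\sqrt{\gamma\log(1/\gamma)}$ instead of $\gamma$.

## 5 Conclusion and Future Work

We determined the worst-case cost of the stronger assumption behind one-fit stable conformal prediction. It costs nothing without noise. With noise, over convex classes, it costs a square root together with a logarithm that cannot be removed.

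Three questions remain. First, our noisy conversion uses convexity and keeps the regression function away from the ends of the label range. We do not know whether either condition is needed. Second, we compared uniform corrections at equal pointwise accuracy. This does not determine total interval length, and pairwise bounds may be smaller for most requests. Third, it would be useful to have a polynomial-time substitute for Algorithm 1.

## References

- Barber, R. F. and Samworth, R. J. (2026). Algorithmic stability via ensembling. arXiv:2609.10428.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR* 2.
- Chakraborty, A., Luo, Y. and Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.
- Cummings, R. and Durfee, D. (2020). Individual sensitivity preprocessing for data privacy. *SODA*.
- Dagan, Y. and Feldman, V. (2020). PAC learning with stable and private predictions. *COLT*.
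- Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Ghazi, B., Golowich, N., Kumar, R., Manurangsi, P. and Zhang, C. (2021). Deep learning with label differential privacy. *NeurIPS*.
- Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* 37.
- Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.* 41.
- Lee, K. and Zhang, Y. (2025). Leave-one-out stable conformal prediction. *ICLR*. arXiv:2504.12189.
- McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40.
- Ndiaye, E. (2022). Stable conformal prediction sets. *ICML*.
- Nisan, N. and Wigderson, A. (1994). Hardness vs randomness. *J. Comput. System Sci.* 49.
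- Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *JMLR* 25.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Zhao, P., Ma, C., Shen, L., Wang, S. and Fan, R. (2025). On theoretical limits of learning with label differential privacy. arXiv:2502.14309.

## Appendix A: Useful Lemmas

Fix a design $\mathbf x$ and a query $x$, and assume conditions 1)–3) of Theorem 2. Write $f(\mathbf x)=(f(x_i))_{i\le n}$. Let $J(S)$ be the minimum value in Step 1 of Algorithm 1. The minimizer $w^S$ is unique and does not depend on the labels.

**Lemma 1.** *Let $A$ be a possibly randomized prediction with risk at most $\varepsilon$ at $(\mathbf x,x)$. Let $g(\mu)=\mathbb EA$ when the labels are independent signs with mean vector $\mu$. Suppose $\|\nabla g(f(\mathbf x))\|_\infty\le\tau$ for all $f\in\mathcal F$. Then some $w\in W_{[n]}$ has $b(w)\le\varepsilon$.*

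*Proof.* The function $g$ is multilinear, with
$$\partial_ig=\tfrac12\big(\mathbb E[A\mid Y_i=1]-\mathbb E[A\mid Y_i=-1]\big),\qquad \mathrm{Cov}(A,Y_i)=(1-\mu_i^2)\,\partial_ig. \tag{2}$$
At $\mu=f(\mathbf x)$, Bessel's inequality gives $\sum_i(1-\mu_i^2)(\partial_ig)^2\le\mathrm{Var}(A)\le\varepsilon^2$. Since $|\mu_i|\le\frac12$, it follows that $\nabla g(f(\mathbf x))\in W_{[n]}$.

Take $f,f'\in\mathcal F$ and put $h=f-f'$. The bias of $A$ is at most $\varepsilon$, so
$$h(x)\le2\varepsilon+g(f(\mathbf x))-g(f'(\mathbf x))=2\varepsilon+\langle\bar w,h(\mathbf x)\rangle,$$
where $\bar w$ is the average of $\nabla g$ along the segment from $f'(\mathbf x)$ to $f(\mathbf x)$. Both $\mathcal F$ and $W_{[n]}$ are convex, so $\bar w\in W_{[n]}$. Hence
$$\sup_{h\in\mathcal F-\mathcal F}\ \min_{w\in W_{[n]}}\{h(x)-\langle w,h(\mathbf x)\rangle\}\le2\varepsilon .$$
The expression is affine in each argument, both sets are convex, and $W_{[n]}$ is compact. By the minimax theorem, we may exchange the supremum and the minimum. For fixed $w$, the supremum equals $2b(w)$. ∎

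**Lemma 2.** *For $S'\subseteq S$,*
$$J(S')-J(S)\le\frac12\sum_{i\in S\setminus S'}|w^S_i|,\qquad \|w^{S'}-w^S\|_2^2\le s\sum_{i\in S\setminus S'}|w^S_i| .$$

*Proof.* Set the coordinates of $w^S$ in $S\setminus S'$ to zero. The result lies in $W_{S'}$ and has no larger norm. Each $f(x_i)$ ranges over an interval of length at most $1$, so $b$ increases by at most $\frac12\sum_{i\in S\setminus S'}|w_i^S|$. This proves the first bound.

The objective is $(1/s)$-strongly convex, and $w^{S'}\in W_S$. Therefore $\|w^{S'}-w^S\|_2^2/(2s)\le J(S')-J(S)$, which gives the second. ∎

**Lemma 3.** *Let $\xi_1,\dots,\xi_n$ be independent and centered, each supported in an interval of length $2$. Define*
$$\Delta=\max_{T\subseteq[n]}\Big\{\big|\langle w^{[n]\setminus T}-w^{[n]},\xi\rangle\big|-18|T|\sqrt{s\tau\ell}\Big\}\ \ge0 .$$
*Then $\mathbb E\Delta^2\le s\tau/4$.*

*Proof.* We chain over the size of the weights, using an encoding in the spirit of Kleitman & Winston (1982).

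Put $u_j=4^{-j}\tau$ for $j\ge0$. Fix $T$ with $|T|=k\ge1$, and let $S_0=[n]$. To obtain $S_j$, start from $S=S_{j-1}$. Repeatedly delete the smallest $i\in T\cap S$ with $|w^S_i|>u_j$, recomputing $w^S$ after each deletion, until there is none.

For all $j\ge0$, every $i\in T\cap S_j$ then satisfies $|w_i^{S_j}|\le u_j$. By Lemma 2,
$$\|w^{S_j}-w^{S_{j-1}}\|_2^2\le sku_{j-1},\qquad \|w^{[n]\setminus T}-w^{S_j}\|_2^2\le sku_j\to0 . \tag{3}$$

Next we count the pairs $(S_{j-1},S_j)$ that arise as $T$ ranges over all sets of size $k$. Since $\|w^S\|_2^2\le2\varepsilon^2$, any current set $S$ has at most $N_j=2\varepsilon^2/u_j^2$ indices with $|w_i^S|>u_j$. Every deletion in stages $1,\dots,j$ chooses one of these indices. The pair is determined by at most $k$ such choices and by the position at which stage $j$ begins. The number of pairs is therefore at most
$$(k+1)(N_j+1)^k\le(3N_j)^k\le e^{5jk\ell},$$
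because $\log(3N_j)=\log6+j\log16+2(\ell-1)\le3j+2\ell\le5j\ell$.

For fixed $v$, Hoeffding's inequality gives $\mathbb P(|\langle v,\xi\rangle|>\|v\|_2\sqrt{2z})\le2e^{-z}$. Let $t\ge0$, and apply this to every increment $w^{S_j}-w^{S_{j-1}}$ with $z=6jk\ell+t$. The total failure probability is at most $2e^{-t}\sum_{j,k\ge1}e^{-jk}\le2e^{-t}$.

Outside the failure event, (3) gives, for all $T$ at once,
$$
\begin{aligned}
|\langle w^{[n]\setminus T}-w^{[n]},\xi\rangle|
&\le\sqrt{sk\tau}\sum_{j\ge1}2^{1-j}\big(\sqrt{12jk\ell}+\sqrt{2t}\big)\\
&\le\sqrt{s\tau}\,\big(10k\sqrt\ell+2\sqrt{2kt}\big)\\
&\le\sqrt{s\tau}\,\big(18k\sqrt\ell+t/4\big).
\end{aligned}
$$
Here we used $\sum_j2^{1-j}\sqrt j\le2\sqrt2$ and $2\sqrt{2kt}\le8k+t/4$. Thus $\mathbb P(\Delta>t\sqrt{s\tau}/4)\le2e^{-t}$, and integrating the tail proves the claim. ∎

## Appendix B: Proofs of Theorems

### B.1 Proof of Theorem 1

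Let $d(f,\mathcal D)$ count the points of $\mathcal D$ whose label differs from the value of $f$. Following the envelope construction of McShane (1934), put
$$U=\sup_{f\in\mathcal F}\{f(x)-\tau d(f,\mathcal D)\},\qquad V=\inf_{f\in\mathcal F}\{f(x)+\tau d(f,\mathcal D)\},$$
and let $\hat f_{\mathcal D}(x)=(U+V)/2$. Adding a point raises each $d(f,\mathcal D)$ by $0$ or $1$. So $U$ falls and $V$ rises, each by an amount in $[0,\tau]$. Their midpoint moves by at most $\tau/2$.

Let $\hat g$ be $\tau$-RO stable, put $r=\mathcal R_0(\hat g;\mathbf x,x)$, and let $\mathcal D$ be labeled by $f^*\in\mathcal F$. Changing the labels one at a time shows that $|f(x)-f^*(x)|\le2r+\tau d(f,\mathcal D)$ for all $f\in\mathcal F$. Hence $U-f^*(x)\in[0,2r]$ and $V-f^*(x)\in[-2r,0]$. The midpoint is within $r$ of $f^*(x)$. ∎

### B.2 Proof of Theorem 2

*Stability.* By induction on $|S|$, any two values $\phi_{S\setminus i}$ and $\phi_{S\setminus i'}$ are within $\lambda$ of $\phi_{S\setminus\{i,i'\}}$. The intervals in Step 3 therefore intersect pairwise, and so have a common point. The value $\phi_S$ depends only on the multiset of points indexed by $S$, so it is the algorithm's output on that data set. Step 3 then gives $\lambda$-LOO stability.

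*Accuracy.* Suppose a $\tau$-RO stable method has risk at most $\varepsilon$ at $(\mathbf x,x)$. By (2), it satisfies the hypothesis of Lemma 1. Hence
$$J([n])\le\varepsilon+\varepsilon^2/s=(1+K/4)\varepsilon .$$
The rest of the proof uses only this inequality.

Let $\xi=Y-f(\mathbf x)$ and $S=[n]\setminus T$. Then $|\theta_S-f(x)|\le b(w^S)+|\langle w^S,\xi\rangle|$. By Lemma 2, $b(w^S)\le J(S)\le J([n])+|T|\tau/2$. Since $\lambda=\tau/2+18\sqrt{s\tau\ell}$, the definition of $\Delta$ gives
$$|\theta_S-f(x)|\le E+\lambda|T|,\qquad\text{where }E=J([n])+|\langle w^{[n]},\xi\rangle|+\Delta . \tag{4}$$

Step 3 implies $\phi_S\le\max\{\theta_S,\ \max_i\phi_{S\setminus i}-\lambda\}$. By induction,
$$\phi_{[n]}\le\max_T\{\theta_{[n]\setminus T}-\lambda|T|\}.$$
In the same way, $\phi_{[n]}\ge\min_T\{\theta_{[n]\setminus T}+\lambda|T|\}$. Together with (4), these yield $|\phi_{[n]}-f(x)|\le E$.

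Finally, $\mathrm{Var}(\xi_i)\le1$ and $s,\tau\le\varepsilon$. By Lemma 3,
$$(\mathbb EE^2)^{1/2}\le\big(1+K/4+\sqrt2+\tfrac12\big)\varepsilon\le K\varepsilon .\qquad∎$$

### B.3 Proof of Theorem 3

Limits are taken as $n\to\infty$ with $K$ fixed. Put
$$q=\lfloor\sqrt n\rfloor,\qquad \beta=\frac{12K}{\sqrt n},\qquad B=\frac1{20\sqrt n}=4K\varepsilon .$$

*The problem.* The space $\mathcal X$ consists of $x_0$, the *cells* $a\in[q]$, and the *keys* $(a,v)$ with $v=\pm1$. Let $\mathcal F$ contain all $f:\mathcal X\to[-\frac12,\frac12]$ such that
$$f(x_0)=B\{4f(a,v)+vf(a)/\beta\}\quad\text{for all }a,v. \tag{5}$$
This class is convex. Averaging (5) over $v$ shows that $|f(x_0)|\le2B$.

For each $\sigma\in\{\pm1\}^q$, the covariate distribution gives mass $1/2$ to $x_0$ and mass $1/n$ to each key $(a,\sigma_a)$. It spreads the remaining mass evenly over the cells.

Call a design in the support of one of these distributions *regular* if $x_0$ occurs, every cell occurs between $n/(4q)$ and $n/q$ times, and at least $q/2$ distinct keys occur. The number of distinct keys has mean at least $(1-1/e)q$ and variance at most $q$. Together with Chernoff's bound for the cells, this shows that the design is regular with probability $1-o(1)$.

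*Part 1.* On a regular design, estimate the right side of (5) by sample means for each observed key, and average these estimates. Predict $0$ on all other designs and at all other queries.

Every label has weight at most $8B/q$ in absolute value, so the RO bound is at most $16B/q\le1/n$. Given a regular design, the estimate is unbiased, with variance at most
$$\frac{2B^2}{q}\Big(16+\frac{4q}{n\beta^2}\Big)=B^2\Big(\frac{8}{144K^2}+o(1)\Big).$$
Irregular designs add $o(B^2)$ to the mean squared error. Since $\varepsilon^2=9B^2/(144K^2)$, part 1 follows.

*Part 2.* Draw $\sigma$ uniformly. Under the null, $f=0$. Under the alternative,
$$f(x_0)=B,\qquad f(a)=\beta\sigma_a,\qquad f(a,\sigma_a)=0,\qquad f(a,-\sigma_a)=\tfrac12,$$
which satisfies (5). In both cases, observed keys have label $0$, and all other labels are signs with the required means.

Let $Z$ be the sample with the signs $v$ of the keys erased. Then $(Z,\sigma)$ determines the sample, and $Z$ determines whether it is regular. Let $\Phi(Z,\sigma)$ be the prediction at $x_0$ clipped to $[0,B]$, and set $\Phi=0$ on irregular designs. The accuracy assumption gives
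$$\mathbb E_{\rm alt}\Phi-\mathbb E_{\rm null}\Phi\ge B/2-o(B). \tag{6}$$

The covariate part of $Z$ has the same law under both hypotheses. Condition on it, and let $M_a$ be the count of cell $a$. On regular designs, the likelihood ratio of the labels has second moment at most
$$(1+B^2)^n\prod_a\frac{(1+\beta^2)^{M_a}+(1-\beta^2)^{M_a}}2\le\exp\Big(nB^2+\frac{n^2\beta^4}{2q}\Big)=e^{1/400}+o(1).$$
So for large $n$, the two laws of $Z$ are within total variation distance $0.03$. At a cost of $0.03B$ in (6), we may draw $Z$ from the null in both expectations, keeping the two conditional laws of $\sigma$ given $Z$.

Given $Z$, the $\sigma_a$ are independent under either hypothesis. Their means are $0$ under the null and $\mu_a=\tanh(h\Sigma_a)$ under the alternative. Here $h=\operatorname{artanh}\beta$, and $\Sigma_a$ is the sum of the labels at cell $a$. Couple the two versions of $\sigma_a$ so that they differ with probability $|\mu_a|/2$.

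A disagreement replaces the $k_a$ copies of key $a$, and each replacement changes $\Phi$ by at most $2\lambda$. Bounding the effect of a coupling in this way is standard; see Chakraborty et al. (2026, Theorem 1). Since $\mathbb Ek_a^2\le2$ and $\mathbb EM_a\le n/(2q)$, we get
$$
\begin{aligned}
0.47B-o(B)&\le\lambda\sum_a\mathbb E_{\rm null}[k_a|\mu_a|]\le\lambda h\sum_a\mathbb E[k_a\sqrt{M_a}]\\
&\le\lambda h\sqrt{nq}=(1+o(1))\,12K\lambda n^{1/4}.
\end{aligned}
$$
For large $n$, this implies $\lambda\ge n^{-3/4}/(600K)$. ∎

### B.4 Proof of Theorem 4

Put $\rho=\varepsilon/\tau$. Limits are taken as $\rho\to\infty$ with $K$ fixed, and we assume throughout that $\rho$ is large. Define
$$L=\lfloor\tfrac18\log_2\rho\rfloor,\qquad d=16^L\le\sqrt\rho,\qquad q=\lceil32K\rho\rceil,$$
$$M=\Big\lfloor\frac{\rho^2}{qL}\Big\rfloor,\qquad \beta=\frac1{4ML},\qquad B=\frac{q\tau}8 .$$
Then $4K\varepsilon\le B\le\frac12$ and $dL\le q$.

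*The problem.* The *cells* are the elements of $\{0,\dots,L-1\}\times\mathbb Z_q$. The *lines* are the $qd$ sets
$$\{(i,c_0+c_1i):0\le i<L\},\qquad c_0\in\mathbb Z_q,\quad 0\le c_1<d,$$
as in the designs of Nisan & Wigderson (1994). Each cell lies on exactly $d$ lines. Two distinct lines share at most one cell. Indeed, two shared cells would give $(c_1-c_1')(i-i')\equiv0\pmod q$ for a nonzero integer of absolute value below $dL$.

Create one *slot* for each line, supported on that line. Create $d+1$ further *private* slots for each cell, supported on that cell. Write $I_j$ for the support of slot $j$. There are at most $3qLd\le\rho^2$ slots. The space $\mathcal X$ consists of $x_0$, the cells, and two keys $(j,\pm1)$ for each slot.

For an assignment $\eta$ of signs to the slots, put $\sigma_a(\eta)=\sum_{j:\,a\in I_j}\eta_j$. Let $\mathcal F$ be the convex class of all $f:\mathcal X\to[-\frac12,\frac12]$ such that
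$$f(x_0)=\frac\tau2\sum_j\Big\{f(j,\eta_j)+M\eta_j\sum_{a\in I_j}f(a)\Big\}\quad\text{for all }\eta. \tag{7}$$

Call $\eta$ *balanced* if every $\sigma_a(\eta)$ equals $\pm1$. Our family has one design for each balanced $\eta$. That design contains $x_0$ once, every cell $M$ times, and every key $(j,\eta_j)$ once. Its size is at most $1+2\rho^2$.

*Part 1.* On such a design, give weight $\tau/2$ to each key label and weight $\sigma_a(\eta)\tau/2$ to each label at cell $a$. Predict $0$ on all other designs and at all other queries. This method is $\tau$-RO stable. It is unbiased by (7), and its variance is at most $2\rho^2\tau^2/4\le\varepsilon^2$.

*Part 2, step 1: two hypotheses.* Draw independent uniform signs $\sigma_a$ for the cells and $\eta_z$ for the lines $z$. Give the private slots of cell $a$ the unique nonincreasing sequence of $d+1$ signs with sum
$$\sigma_a-\sum_{z\ni a}\eta_z. \tag{8}$$
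This sequence exists because (8) has the parity of $d+1$ and absolute value at most $d+1$. The resulting $\eta$ is balanced, with $\sigma_a(\eta)=\sigma_a$.

Under the null, $f=0$. Under the alternative,
$$f(x_0)=B,\qquad f(a)=\beta\sigma_a,\qquad f(j,\eta_j)=0,\qquad f(j,-\eta_j)=2M\eta_j\sum_{a\in I_j}f(a).$$
These values lie in $[-\frac12,\frac12]$, since $2M\beta L=\frac12$. Each summand in (7) takes the same value for both signs of its slot. So the right side of (7) always equals $\frac\tau2M\beta qL=B$, and $f\in\mathcal F$.

Observed keys have label $0$, and $x_0$ has label $f(x_0)$. The labels $V_a\in\{\pm1\}^M$ at cell $a$ are independent signs with mean $f(a)$.

Let $\Phi$ be the prediction at $x_0$, clipped to $[0,B]$, after the label of $x_0$ is reset to $0$. It is a function of the cell variables $(\sigma_a,V_a)$ and the line signs $\eta_z$. Let $P_0$ and $P_*$ be the laws of these variables under the null and the alternative. Resetting the label costs at most $2\lambda$, so accuracy gives
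$$\mathbb E_*\Phi-\mathbb E_0\Phi\ge B/2-2\lambda. \tag{9}$$

*Step 2: linearization.* The law $P_0$ is uniform, and $P_*$ has density $\prod_a\prod_r(1+\beta\sigma_aV_{a,r})$ with respect to it. Put $\mu_a=\beta\sum_rV_{a,r}$, so that $|\mu_a|\le1/4$. For $t\in[0,1]$, let $P_t$ have density $\prod_a(1+t\sigma_a\mu_a)$.

For one cell, the chi-square divergence of $P_*$ from $P_1$ is at most
$$\tfrac43\{(1+\beta^2)^M-1-M\beta^2\}\le2M^2\beta^4 .$$
There are $qL$ independent cells, and $qLM^2\beta^4=O(K^3/\rho)\to0$. Therefore
$$|\mathbb E_*\Phi-\mathbb E_1\Phi|=o(B). \tag{10}$$

Differentiating in $t$ gives
$$\frac{\mathrm d}{\mathrm dt}\mathbb E_t\Phi=\mathbb E_t\Big[\Phi\sum_a\psi_a\Big],\qquad \psi_a=\frac{\sigma_a\mu_a}{1+t\sigma_a\mu_a}.$$
Under $P_t$, the $\psi_a$ are independent and centered. Put $\kappa=\mathbb E_0|\mu_a|$ and $\bar\kappa^2=\mathbb E_0\mu_a^2=M\beta^2$. Since $\mathbb E_0\mu_a^4\le3\bar\kappa^4$, Hölder's inequality gives $\kappa^2\le\bar\kappa^2\le3\kappa^2$.

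*Step 3: replacing one key.* Fix $t$, a line $z$, and signs $u,v$. Let $Q_z^{u,v}$ be the following law.

- For $a\in z$, the $V_a$ are independent with density $2(u\mu_a)_+/\kappa$ relative to the uniform law.
- We have $\eta_z=v$, and $\sigma_a=v$ for all $a\in z$.
- All remaining variables are independent of these and have their law under $P_t$.

Changing $v$ while keeping everything else fixed leaves (8) unchanged for every cell. It therefore replaces exactly one point of the data set, the key of slot $z$. So the function
$$h_z=\frac12\sum_{u,v}uv\,\frac{\mathrm dQ_z^{u,v}}{\mathrm dP_t}$$
satisfies
$$|\mathbb E_t[\Phi h_z]|\le2\lambda. \tag{11}$$

The densities are
$$\frac{\mathrm dQ_z^{u,v}}{\mathrm dP_t}=2\cdot\mathbf 1\{\eta_z=v\}\prod_{a\in z}\frac{4(u\mu_a)_+\mathbf 1\{\sigma_a=v\}}{\kappa(1+t\sigma_a\mu_a)} .$$
Under $P_t$, the leading factor and the factors of the product are independent, each with mean one. Since $\sum_uu(u\mu_a)_+=\mu_a$, we obtain
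$$\mathbb E_t[h_z\mid\sigma_a,V_a]=\frac2\kappa\psi_a\qquad(a\in z). \tag{12}$$

Each factor of the product has second moment at most $4\bar\kappa^2/(\frac34\kappa^2)\le16$. So each density has second moment at most $2\cdot16^L=2d$. The four densities have disjoint supports, and hence $\mathbb E_th_z^2\le2d$.

*Step 4: averaging over lines.* Define
$$r_z=h_z-\frac2\kappa\sum_{a\in z}\psi_a .$$
By (12), $r_z$ has conditional mean zero given any one cell, and $\mathbb E_tr_z^2\le\mathbb E_th_z^2\le2d$. It depends only on $\eta_z$ and the cells of $z$. Distinct lines share at most one cell. Conditioning on that cell, if there is one, shows that the $r_z$ are pairwise orthogonal. Thus $\mathbb E_t(\sum_zr_z)^2\le2qd^2$.

Every cell lies on $d$ lines, so $\sum_a\psi_a=\frac{\kappa}{2d}\sum_z(h_z-r_z)$. By (11) and the Cauchy–Schwarz inequality,
$$\frac{\mathrm d}{\mathrm dt}\mathbb E_t\Phi\le\frac\kappa{2d}\big(2\lambda qd+Bd\sqrt{2q}\big)\le\bar\kappa q\lambda+B\bar\kappa\sqrt q. \tag{13}$$

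Now $\bar\kappa^2=1/(16ML^2)\sim q/(16\rho^2L)$. Hence $\bar\kappa^2q\sim64K^2/L\to0$, while $\bar\kappa q\to\infty$. Integrating (13) over $t\in[0,1]$ and using (9) and (10), we find
$$\lambda\ge(1-o(1))\frac{B}{2\bar\kappa q}=(1-o(1))\sqrt{\frac{\varepsilon\tau L}{512K}} .$$
Finally, $L\sim\log(e\rho)/(8\log2)$ and $512\cdot8\log2<60^2$. All the $o(1)$ terms depend only on $\rho$ and $K$, which completes the proof. ∎

### B.5 Proof of Theorem 5

*Upper bound.* Let $A$ be $\gamma$-label private with risk at most $\varepsilon$. Take independent sign labels with means $f(\mathbf x)$. Let $\nu$ be the law of $A$, and let $\nu_\pm$ be its laws given $Y_i=\pm1$. Label privacy gives, as measures,
$$|\nu_+-\nu_-|\le(e^\gamma-1)\min(\nu_+,\nu_-)\le(e^\gamma-1)\nu .$$
By (2),
$$|\partial_ig|\le\tfrac12(e^\gamma-1)\,\mathbb E|A-f(x)|\le\gamma\varepsilon .$$
So Lemma 1 applies with $\tau=\gamma\varepsilon$.

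By the proof of Theorem 2 with $K=4$, Algorithm 1 has risk at most $4\varepsilon$ and LOO bound $\lambda\le19\varepsilon\sqrt{\gamma\log(e/\gamma)}$. Add independent Laplace noise of scale $\varepsilon$. The result is $(\lambda/\varepsilon)$-private and has risk at most $\sqrt{18}\,\varepsilon\le5\varepsilon$.

*Lower bound.* Use the construction of Theorem 4 with target error $\varepsilon/2$, RO bound $\gamma\varepsilon/2$ and $K=10$. Then $B\le21\varepsilon$. Adding Laplace noise of scale $\varepsilon/2$ to the method of part 1 gives a $\gamma$-label private predictor with risk at most $\varepsilon$ on the whole family of designs.

Suppose a $\gamma'$-private predictor has risk at most $5\varepsilon$ on this family. Clip it to $[0,B]$, and take its expectation over the internal randomness. This deterministic method has LOO bound at most $(e^{\gamma'}-1)B$ at $x_0$. It satisfies (9), because both hypotheses have $f(x_0)\in\{0,B\}$.

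The proof of Theorem 4 therefore gives $e^{\gamma'}-1\ge c\sqrt{\gamma\log(e/\gamma)}$ for an absolute constant $c>0$. For small $\gamma$, this implies $\gamma'\ge(c/2)\sqrt{\gamma\log(e/\gamma)}$. ∎
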